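# Near Instance-Optimal Bandit Regret for Adversarial Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adversarial deterministic Markov decision process (MDP), an agent walks for $T$ steps on a known directed graph, is never reset, and observes only the losses of the arcs it takes. The worst-case regret is known to be $\widetilde\Theta(T^{2/3})$, but its dependence on the graph has remained open. We determine the minimax regret of every strongly connected instance for large $T$. It is governed by the value $\varphi^\star$ of a minimum flow problem, which measures how cheaply agents following different policies can trade places. If $\varphi^\star=0$, the regret is $\Theta(\sqrt T)$ outside trivial cases. Otherwise it is $(\varphi^\star)^{1/3}(T/\log T)^{2/3}$, up to a factor $O(\log^2 S)$ in the number of states $S$. We deduce that the hardest MDPs with $S$ states have regret $(ST/\log T)^{2/3}$, up to logarithms of $S$ and regardless of the number of actions.

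## 1 Introduction

In an online MDP [10], the dynamics are fixed, an adversary chooses the losses, and the agent competes with the best stationary policy in hindsight. We study the version with deterministic transitions, bandit feedback and no resets, introduced in [2].

This problem has mainly been analyzed in the worst case. The $\widetilde O(T^{3/4})$ bound of [2] was improved to $O(T^{2/3})$ by Dekel and Hazan [9]. Dekel et al. [8] proved this exponent optimal, using MDPs that encode bandits with switching costs. For that bandit problem, Gan [12] recently identified the exact rate $(T/\log T)^{2/3}$.

These results do not say how hard a given MDP is. Episodic MDPs, for instance, allow regret $O(\sqrt T)$ [17]. For bandits with metric movement costs, Koren, Livni and Mansour [13] characterized each instance through covering numbers, up to logarithmic factors. To our knowledge there is no such result for deterministic MDPs, nor even a criterion separating the $\sqrt T$ graphs from the $T^{2/3}$ graphs. Appendix A discusses further related work.

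The obstacle is that a change of policy has no fixed price. Policies keep moving along cycles, and the losses an agent skips when it leaves a cycle may cancel those it adds when it enters. The cost of exploration therefore depends on how all the entries and exits fit together.

We address this with an idea that Tirinzoni, Al-Marjani and Kaufmann [16] developed for PAC identification in episodic MDPs. They measure the cost of covering all active candidates by a *minimum flow*, allow that flow to pass through inactive arcs, and relate it to a dual certificate by greedy covering and a harmonic sum. We apply this scheme to the *residual graph* of the active policies, so that the flow pays only for deviations from what the agent would play anyway.

**Contributions.** We define a minimum flow complexity $\varphi^\star$. For every MDP with $\varphi^\star>0$ and all sufficiently large $T$, we prove that the minimax regret $R_T$ satisfies
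$$
\frac{(\varphi^\star)^{1/3}}{\log^{2/3}(2S)}\;\lesssim\;\frac{R_T}{(T/\log T)^{2/3}}\;\lesssim\;(\varphi^\star)^{1/3}\log^{4/3}(2S), \tag{1}
$$
with absolute constants. The lower bound converts dual potentials of the flow problem into losses. The upper bound is attained by RotCov, an algorithm that plays randomly rotated Euler circuits of minimum flows. We also show that $O(\sqrt T)$ regret is possible if and only if $\varphi^\star=0$. Finally, the largest value of $\varphi^\star$ over MDPs with $S$ states is $\widetilde\Theta(S^2)$.

## 2 Preliminaries

Let $\mathcal M=(\mathcal S,\mathcal A,f,s_1)$ be a finite deterministic MDP with $S$ states, known transition function $f$ and initial state $s_1$. Its transition graph is assumed strongly connected. We write $J:=\lceil\log_2(2S)\rceil$, so that $J\ge1+\ln S$.

Let $\gamma$ be the gcd of the cycle lengths. The states split into cyclic classes $\mathcal S_t=\mathcal S_{t+\gamma}$, $t\in\mathbb Z$, with $s_1\in\mathcal S_1$. Unrolling time gives a layered graph $\mathcal G$ with nodes $(s,t)$ for $s\in\mathcal S_t$, and one arc from $(s,t)$ to $(f(s,a),t+1)$ per action $a$. Let $D\geq 1$ be the least integer such that every node has a path to every node at least $D$ layers later. One has $D\le5S^2$ (Appendix E).

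**Learning problem.** An oblivious adversary fixes $\ell_1,\dots,\ell_T:\mathcal S\times\mathcal A\to[0,1]$. At time $t$ the agent picks $a_t$, observes $\ell_t(s_t,a_t)$ and moves to $f(s_t,a_t)$.

An *orbit* $\pi$ is a periodic bi-infinite path in $\mathcal G$. We write $\pi_t$ for its state-action pair at time $t$ and $(\pi,t)$ for its node. Two orbits *meet* if they share a node, and are *disjoint* otherwise. For a finite set $\Pi$ of $N$ orbits, the minimax regret is
$$
R_T:=\inf_{\text{agent}}\ \sup_{\ell}\ \Big(\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi_t)\Big).
$$
After at most $S$ steps, a stationary deterministic policy follows an orbit around a simple cycle. Taking $\Pi$ to be the set of these orbits gives the usual regret up to an additive $S$. Except for Theorem 4, our results hold for any $\Pi$.

**Minimum flows.** A *hop* from $\pi$ to $\pi'$ is a path $P$ in $\mathcal G$, possibly with no arcs, from a node of $\pi$ to a node of $\pi'$. It starts at time $\mathrm{dep}(P)$ and ends at time $\mathrm{arr}(P)$.

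**Definition 1.** A *link* in a family $\mathcal F\subseteq\Pi$ is a cyclic sequence of hops $(P_i)$, where $P_i$ goes from $\pi^i\in\mathcal F$ to $\pi^{i+1}\in\mathcal F$. Its cost is
$$\sum_i\big(\mathrm{arr}(P_i)-\mathrm{dep}(P_{i+1})\big)^+.$$
A *cover* of $\mathcal F$ is a finite collection of links whose hops form a connected multigraph on $\mathcal F$. We let $\varphi(\mathcal F)$ be the least total cost of a cover, and $\varphi^\star:=\max_{\mathcal F\subseteq\Pi}\varphi(\mathcal F)$.

To interpret the cost, place one agent on each $\pi^i$ and let it take the hop $P_i$. The cost counts the steps during which an agent has left its orbit and its replacement has not yet arrived.

The *residual graph* $\mathcal G_{\mathcal F}$ is $\mathcal G$ together with a backward copy of every arc of every orbit in $\mathcal F$. Joining consecutive hops along their common orbit turns a link into a closed walk in $\mathcal G_{\mathcal F}$. The cost of the link is the number of backward steps, which is half the length of the walk. Thus $\varphi(\mathcal F)$ is a minimum-cost integer circulation under a connectivity demand.

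## 3 The Complexity of Adversarial Deterministic MDPs

**On the cost of exploration.** The cost of a link is at least the total length of its hops. Hence $\varphi^\star=0$ if and only if every two orbits meet. This holds in episodic MDPs, where all orbits meet at each reset. When all orbits are self-loops, $\varphi(\mathcal F)$ is the length of a shortest tour, in line with [13]. Two examples show how moving orbits differ.

First, take two cycles ("lanes") of length $L$. Add one arc from lane 1 to lane 2 at stage $a$ and one from lane 2 to lane 1 at stage $b$, each advancing the stage by one. Let $d\ge1$ be the cyclic distance between $a$ and $b$. A two-hop link gives $\varphi^\star\le d+1$, and Lemma 1 below gives $\varphi^\star\ge d$. So $\varphi^\star$ ranges from a constant to about $L/2$, although a lane change always takes one step.

Second, take an even number $k\ge4$ of lanes, where lane $i$ leads to lane $i+1 \pmod k$ at stage 1 only. All lanes together can be covered at cost $k$. Covering only the even lanes costs at least $kL/2$. Thus $\varphi$ is not monotone, which is why $\varphi^\star$ is a maximum over families.

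**Lower bound.** Let $\mathcal F$ consist of at least two pairwise disjoint orbits, so that $|\mathcal F|\le S$. A walk in $\mathcal G_{\mathcal F}$ makes a *switch* when it reaches an orbit different from the last one it touched. On closed walks, switches are counted cyclically. Define
$$
\rho(\mathcal F):=\inf_{\text{closed walks}}\frac{\text{length}}{\text{number of switches}},\qquad \kappa:=\max_{\mathcal F}\,|\mathcal F|\,\rho(\mathcal F),
$$
where the maximum is over such families, and $\kappa:=0$ if there are none. Going forward $D$ steps to another orbit and then backward $D$ steps along it shows that $\rho(\mathcal F)\le2D$. Appendix B proves the following approximate duality.

**Lemma 1.** $\kappa/2\le\varphi^\star\le2J^2\kappa$.

**Theorem 1.** For every $(\mathcal M,\Pi)$ and every $T\ge\kappa$,
$$
R_T\ \ge\ \frac{\kappa^{1/3}}{320}\Big(\frac{T}{\log_2(2T)}\Big)^{2/3}-2D .
$$

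With Lemma 1, this gives the left side of (1). The proof, in Appendix C, adds the increments of a dual potential to the losses along a disjoint family $\mathcal F$. This leaves the orbits of $\mathcal F$ essentially tied, but charges the agent $\rho(\mathcal F)$ per switch, however it times its moves.

## 4 RotCov and Rotating-Cover Sampling

Assume $\varphi^\star>0$. Here and in Appendices D.1–D.3, $T$ is sufficiently large given $(\mathcal M,\Pi)$. The letter $C$ denotes constants that depend only on $(\mathcal M,\Pi)$, while $O(\cdot)$ hides absolute constants.

Fix an optimal cover of every family. Shifting a link by a common period of $\Pi$ preserves its cost. We can therefore choose a common period $H\ge D$ such that all hops of these covers lie between times $1$ and $H+1$. We divide time into *episodes* of $H$ steps.

The *hub* of an orbit is its state at the start of every episode. We identify a hub with its set of orbits. There are at most $S$ hubs, and changing orbit within a hub between episodes is free.

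A hop from $\pi$ to $\pi'$ defines a *route*: an episode that follows $\pi$, takes the hop, and then follows $\pi'$. We call $\pi$ its *source*.

**Lemma 2.** In any episode, the total loss of the routes of a link is at most the total loss of their sources plus the cost of the link.

The parameters of the algorithm are
$$
z=\lceil\ln T\rceil,\quad \varepsilon=\Big(\frac{\varphi^\star J}{Tz^2}\Big)^{1/3},\quad \eta=\frac{\varepsilon z^3}{J},\quad \alpha=\eta z^5,\quad \theta=z^{-4},\quad m=\lceil T^{1/40}\rceil,\quad r=m^2 .
$$
Let $n=T^{1/3+o(1)}$ be the least multiple of $m$ with $nH\ge z\varphi^\star/\varepsilon$. A *phase* consists of one spare episode, used to reach any required hub, and then $n$ episodes indexed by $\mathbb Z_n$. We write $Y_i\in[0,1]$ for the agent's loss in episode $i$ divided by $H$.

> **Algorithm 1 (RotCov).** Set $\widehat L\leftarrow0\in\mathbb R^\Pi$. In each phase:
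> 1. Compute $q$ from (2), and let $\pi^0$ maximize $q$. Call $\pi$ *active* if $q(\pi)\ge\theta$.
> 2. With probability $\alpha$, run TRACK. Otherwise run TOUR or PROBE according to a fair coin.
> 3. Add the resulting estimate $\hat y$ to $\widehat L$.

**Update rule.** With $\Sigma_v:=\sum_{\pi\in v}e^{-N\eta\widehat L(\pi)}$, the weight of an orbit $\pi$ in hub $v$ is
$$
q(\pi):=\frac{\Sigma_v^{1/N}}{\sum_u\Sigma_u^{1/N}}\cdot\frac{e^{-N\eta\widehat L(\pi)}}{\Sigma_v}. \tag{2}
$$
Let $q^{\rm tour}$ be $q$ conditioned on the active orbits, and let $q^{\rm probe}:=2q-q^{\rm tour}$. The latter is a distribution because $N\theta\le1/2$.

**Sampling rule (TOUR).** The schedule is built in three steps.

*Circuits.* Let $V_1$ be the set of hubs containing an active orbit, and choose one active representative in each. Let $v^0$ be the hub of $\pi^0$. While $|V_j|\ge2$, do the following.

- Take the optimal cover of the representatives of $V_j$. Its hops form a connected, balanced multigraph, so their routes can be arranged in an Euler circuit starting from $v^0$.
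- Insert a *stay* at the start and at the first arrival in each other hub. Let $u_1=v^0,u_2,\dots$ be the hubs in this order.
- Declare $u_{2i-1}$ the *parent* of $u_{2i}$, and set $V_{j+1}:=\{u_1,u_3,\dots\}$.

There are at most $J$ circuits, and every hub of $V_1$ reaches $v^0$ in at most $J$ parent steps. A *lap* is the concatenation of the circuits, or a single stay if $|V_1|=1$. The schedule is a cyclic sequence of $z$ laps.

*Lengths.* Let $\mu:=q^{\rm tour}-\frac1n\sum\delta_{\rm source}$, where the sum is over the at most $Cz$ routes of the schedule. Then $\mu(\pi)\ge\theta/2$ for every active $\pi$. Each route lasts one episode. The stays at $v$ share a nominal length $n\mu(v)$ equally, so the total length is $n$. In every episode of a stay at $v$, the agent follows an independent draw from $\mu(\cdot\mid v)$.

*Rotation.* Let $x_a\in\mathbb R$ be the nominal position at which stay $a$ ends. Draw $U$ uniformly in $\mathbb Z_n$ and each $\xi_a$ uniformly in $[0,r^3]$, all independently, and set
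$$\tau_a:=U+\lfloor x_a+\xi_a\rfloor \pmod n .$$
The routes after stay $a$ are played from episode $\tau_a$ on. Stay $a+1$ fills the remaining episodes up to $\tau_{a+1}-1$. Nominal lengths are $T^{1/3-o(1)}$, so every stay lasts at least $r^2$ episodes. Fewer than $r$ routes separate two consecutive stays.

**Estimation rule (TOUR).** Let $w(s):=1/(s\Lambda)$ for $r<s\le r^2$, where $\Lambda:=\sum_{r<s\le r^2}1/s=\Theta(z)$. For a hub $v\in V_1\setminus\{v^0\}$, each lap has a designated stay at the parent of $v$ that is followed by a stay at $v$. Summing over these $z$ stays $a$, set
$$
\hat d_v:=\frac1z\sum_a\sum_s w(s)\,(Y_{\tau_a+s}-Y_{\tau_a-s}).
$$
For an active $\pi\in v$, take a fixed stay $a$ at $v$ and set
$$
\hat d_\pi:=\frac1r\sum_{s=1}^rY_{\tau_a-s}\Big(\frac{\mathbf 1\{\pi\text{ is drawn in episode }\tau_a-s\}}{\mu(\pi\mid v)}-1\Big).
$$
The estimate is $\hat y(\pi):=2\big(\hat d_\pi-\hat d_{\pi^0}+\sum_u\hat d_u\big)$, where $u$ ranges over $v$ and its ancestors, excluding $v^0$. Inactive orbits get $\hat y(\pi):=0$.

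**Probing and tracking.** PROBE follows one draw from $q^{\rm probe}$, except that in one uniformly random episode $I$ it follows a uniformly random orbit $\pi'$. The two adjacent episodes are used for travel. It returns
$$\hat y(\pi):=2NY_I\big(\mathbf 1\{\pi'=\pi\}-\mathbf 1\{\pi'=\pi^0\}\big)$$
for inactive $\pi$, and $0$ for active $\pi$.

TRACK splits the phase into *blocks* of $m$ episodes. In each block it runs a fresh copy of Exp3 [4] over $\Pi$, on batches of $\lceil m^{1/3}\rceil$ episodes as in [3]. The first episode of a batch is used for travel and its loss is not fed to Exp3. Exp3 has regret $O(\sqrt{kN\log N})$ over $k$ rounds, so the expected regret against the best orbit of the block is at most $Cm^{2/3}$. TRACK returns $\hat y:=0$.

**Comparison with other algorithms.** As in max-coverage sampling [16], the agent covers the whole active set and may cross inactive arcs to do so. Two further ideas come from Gan's algorithm for unit switching costs [12]: giving more weight to observations near a switch, and using detours to offset temporal correlations. We implement them through $w$ and TRACK. The halving of $V_j$ recalls the repeated cycle covers of [11], and (2) is a nested exponential weights rule [14].

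## 5 Theoretical Guarantees

**Theorem 2.** If $\varphi^\star>0$, then for all sufficiently large $T$ and all loss sequences, the regret of RotCov is
$$O\big(J^{4/3}(\varphi^\star)^{1/3}(T/\log T)^{2/3}\big).$$

This completes (1). The next result covers all remaining instances except $N=1$, for which $R_T\le D$.

**Theorem 3.** If $\varphi^\star=0$ and $N\ge2$, then $R_T=\Theta(\sqrt T)$, with constants depending on $(\mathcal M,\Pi)$.

Thus $O(\sqrt T)$ regret against stationary deterministic policies is possible exactly when any two of them occupy the same state at the same time infinitely often.

We now turn to the worst case. The immediate bound $\kappa\le2SD$ can be cubic in $S$, but the true order is quadratic.

**Theorem 4.** Let $\Pi$ be the set of orbits of the stationary deterministic policies. Every MDP with $S$ states has $\varphi^\star=O(S^2J^6)$. For every $S\ge5$, some MDP with $S$ states and two actions has $\kappa\ge S^2/36$.

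By Theorems 1, 2 and 4, the largest coefficient of $(T/\log T)^{2/3}$ among MDPs with $S$ states is $\widetilde\Theta(S^{2/3})$.

**Proof sketch of Theorem 2.** The full proof is in Appendix D. Because of the rotation, each episode of a tour is a uniform position in the schedule. By Lemma 2, the agent then pays the loss of $q^{\rm tour}$ plus at most $J\varphi^\star$ per lap.

To bound the variance, we split each orbit's loss into the loss of the best orbit of the current block and a gap. The first part is common to all orbits. It enters $\hat d_v$ through a truncated Hilbert transform, whose norm is $O(1/\log T)$. The gaps contribute a variance proportional to their mean, and TRACK gains enough from the same gaps to cancel it.

With laps of $B$ steps, the regret is therefore of order $J\varphi^\star T/B+J\sqrt{JBT}/\log T$. Our parameters balance these two terms.

## 6 Discussion

We showed that a minimum flow determines the asymptotic bandit regret of every strongly connected deterministic MDP. Three limitations remain.

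**Moderate horizons.** Theorem 1 is non-asymptotic. Theorem 2 holds beyond an instance-dependent threshold, which is very large and which we did not optimize. We do not characterize the regret at horizons polynomial in $S$. There a different quantity may be needed, since a cheap link among cycles of many different lengths can recur only rarely.

**Computational aspects.** RotCov enumerates $\Pi$ and uses optimal covers, so it does not run in polynomial time. The greedy construction of Appendix B is a natural starting point for an efficient version.

**Improving our results.** The two sides of (1) differ by a factor $O(\log^2S)$, and Theorem 3 does not identify the coefficient of $\sqrt T$. It would also be interesting to treat stochastic transitions, perhaps with the stochastic flows of [1].

# Appendix

## A Additional Related Work

**Online MDPs without resets.** Regret $\widetilde O(\sqrt T)$ is achievable under mixing assumptions [10, 15], which deterministic dynamics generally violate. It is also achievable in deterministic MDPs with full information [6]. With bandit feedback, [7] obtains the rate $T^{2/3}$ for a class of stochastic communicating MDPs. These works do not give matching bounds for each transition graph.

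**Instance-wise characterizations.** Our $\kappa$ is an analogue of the packing complexity of [13], with a cycle ratio in the residual graph in place of a distance. The work [5] classifies feedback graphs under unit switching costs. In both, the actions are static and movement has a prescribed price. The flows of [16, 1] count the episodes needed to meet visitation demands, and exploration there incurs no regret.

## B Minimum Flows and Potentials

In this appendix, $\mathcal F$ is a pairwise disjoint family with $|\mathcal F|\ge2$ and $\rho=\rho(\mathcal F)$, unless stated otherwise.

**Lemma 3 (Potentials).** There is a function $p$ on the nodes of the orbits of $\mathcal F$ such that every walk in $\mathcal G_{\mathcal F}$ from one such node $x$ to another such node $y$ satisfies
$$p(y)-p(x)\le\text{length}-\rho\cdot\text{switches}.$$

*Proof.* Fix an orbit node $o$. Let $p(x)$ be the infimum of the right-hand side over walks from $o$ to $x$. This expression is additive under concatenation at orbit nodes, and it is nonnegative on closed walks. Every orbit node can be reached from $o$ and can return to $o$, so $p$ is finite. The inequality follows by concatenation. ∎

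**Lemma 4 (A cheap link).** Some link in $\mathcal F$ involves $d\ge2$ distinct orbits and costs at most $J\rho d$.

*Proof.* Take a closed walk with $M\ge2$ switches and length $\rho'M$, and repeat it indefinitely in both directions. The switches divide it into visits $j\in\mathbb Z$, where visit $j$ starts on an orbit $o_j$. Let $j^+$ be the next visit to the same orbit. Let $\lambda_j$ be the length of the segment from the start of visit $j$ to the start of visit $j^+$. Let $d_j\ge2$ be the number of distinct orbits on this segment.

A step of visit $i$ belongs to segment $j$ exactly when $j\le i<j^+$. These indices $j$ are the most recent visits to the various orbits, and the $u$-th most recent has $d_j\ge u$. Summing over the steps of one repetition gives
$$\sum_{j=1}^M\frac{\lambda_j}{d_j}\le\rho'M\sum_{u\le S}\frac1u\le\rho'MJ .$$
Hence $\lambda_j\le J\rho'd_j$ for some $j$.

The endpoints of this segment lie on the same orbit, at most $\lambda_j$ layers apart. Closing the segment along that orbit gives a closed walk of length at most $2\lambda_j$, hence with at most $\lambda_j$ backward steps.

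At each switch of this walk, the part from the last node of the old orbit to the first node of the new one uses only forward arcs. These parts form a link. Between consecutive hops $P,P'$, the walk makes at least $(\mathrm{arr}(P)-\mathrm{dep}(P'))^+$ backward steps. So the link costs at most $\lambda_j$. Since costs are integers and $d_j\le S$, we may let $\rho'\downarrow\rho$. ∎

*Proof of Lemma 1.* In a cover of a disjoint family, every orbit is the source of a hop to another orbit. The closed walks of an optimal cover thus have at least $|\mathcal F|$ switches and total length $2\varphi(\mathcal F)$. This gives $\kappa\le2\varphi^\star$.

For the other inequality, we cover an arbitrary family greedily. While two remaining orbits meet, join them by a link of cost zero and discard one of them. At most $S$ pairwise disjoint orbits remain.

While $k\ge2$ orbits remain, apply Lemma 4 to them and discard all but one of the $d$ orbits of the link. Since $\rho\le\kappa/k$ and $d\le2(d-1)$, each discarded orbit costs at most $2J\kappa/k$. The chosen links form a cover of cost at most $2J\kappa\sum_{k\le S}1/k\le2J^2\kappa$. ∎

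*Proof of Lemma 2.* Take one copy of $\pi^i$ for each index $i$. Match its steps $t<\mathrm{dep}(P_i)$ with those of route $i$. Match its steps $t\ge\max\{\mathrm{dep}(P_i),\mathrm{arr}(P_{i-1})\}$ with those of route $i-1$. Matched steps use the same arc at the same time, and no step is matched twice.

The number of unmatched steps of the copies is the cost of the link. The routes have the same total number of steps, and therefore the same number of unmatched steps. Each of these has loss at most $1$. ∎

## C Lower Bound (Proof of Theorem 1)

Assume $\kappa>0$, since $R_T\ge0$ always holds. Let $\mathcal F$ attain $\kappa$, with $k=|\mathcal F|$ and $\rho=\rho(\mathcal F)$. Set
$$\lambda:=\log_2(2T),\qquad g:=\frac1{20}\Big(\frac{k\rho}{\lambda^2T}\Big)^{1/3}\le\frac1{20}.$$
The claim is $R_T\ge gT/16-2D$. Since $\rho\le2D$, we may assume $gT\ge\rho$.

**The hard instance.** We use the multi-scale random walk of [8]. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{t^-}+\nu_t$, where the $\nu_t$ are independent centered Gaussians of variance $\sigma^2=1/(256\lambda)$. Two properties are proved in [8]:

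- each $W_t$ is a sum of at most $\lambda$ increments;
- for each $u$, at most $\lambda$ times $t\le T$ satisfy $t^-<u\le t$.

Draw $\chi$ uniformly from $\mathcal F$. Let $X_t(\pi)$ be $W_t+\frac12-g\mathbf 1\{\pi=\chi\}$, clipped to $[0,1]$. With $p$ from Lemma 3, let $b_t(\pi_t):=p(\pi,t+1)-p(\pi,t)$ for $\pi\in\mathcal F$. This lies in $[-1,1]$ because orbit arcs can be traversed in both directions. Define
$$\ell_t(\pi_t):=\tfrac13\big(1+b_t(\pi_t)+X_t(\pi)\big)\qquad(\pi\in\mathcal F).$$
On all other arcs, set $b_t:=1$ and $\ell_t:=1$.

**Charging the switches.** Fix an orbit $\pi^0\in\mathcal F$. Let $I_t$ be the last orbit of $\mathcal F$ of which the agent has played an arc up to and including time $t$, or $\pi^0$ if there is none. The feedback at time $t$ is a function of the chosen arc and $X_t(I_t)$. So $(I_t)$ is a strategy for the $k$-armed bandit $X$. Let $M$ be its number of switches.

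Extend the agent's path by $D$ steps at each end, so that it runs from $(\pi^0,1-D)$ to $(\chi,T+1+D)$. Apply Lemma 3 to the stretches before, between and after the orbit arcs played by the agent. This gives
$$2D+\sum_tb_t(s_t,a_t)\ \ge\ p(\chi,T+1+D)-p(\pi^0,1-D)+\rho M .$$
Lemma 3 also gives $p(\chi,T+1+D)\ge p(\chi,T+1)-D$ and $p(\pi^0,1-D)\le p(\chi,1)+3D$. Since $\sum_tb_t(\chi_t)=p(\chi,T+1)-p(\chi,1)$, we obtain
$$
3\sum_t\big(\ell_t(s_t,a_t)-\ell_t(\chi_t)\big)\ \ge\ \sum_t\big(X_t(I_t)-X_t(\chi)\big)+\rho M-6D. \tag{3}
$$

**Information per switch.** This step follows [8]. The sharp power of the logarithm was obtained for unit costs in [12].

By Chebyshev's inequality, $\mathbb P(|W_t|>1/4)\le1/16$, and no clipping occurs outside this event. Hence the sum on the right of (3) has expectation at least $g\,\mathbb E\,\#\{t:I_t\ne\chi\}-gT/16$.

Let $I'$ copy $I$ until it has made $M_0:=\lceil gT/\rho\rceil$ switches, and stay on its arm afterwards. Then
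$$g\,\#\{t:I_t\neq\chi\}+\rho M\ \ge\ g\,\#\{t:I'_t\ne\chi\}.$$

Condition on the agent's internal randomness. Let $Q_\pi$ be the law of the unclipped observations of $I'$ given $\chi=\pi$, and let $Q_0$ be their law when no orbit is favored. The conditional laws of observation $t$ differ only if exactly one of $I'_t,I'_{t^-}$ equals $\pi$, where $I'_0$ is a dummy arm. In that case their divergence is $g^2/(2\sigma^2)$.

At most $\lambda(M_0+1)$ times $t$ have $I'_t\neq I'_{t^-}$, and each involves at most two arms. Using $M_0+1\le3gT/\rho$,
$$
\sum_{\pi\in\mathcal F}\mathrm{KL}(Q_0,Q_\pi)\le\frac{g^2\lambda(M_0+1)}{\sigma^2}\le\frac{768\lambda^2g^3T}{\rho}\le\frac k8 .
$$
By Pinsker's and Jensen's inequalities, $\mathbb P(I'_t=\chi)\le1/k+1/4\le3/4$. So the right side of (3) has expectation at least $gT/4-gT/16-6D$. Dividing by $3$ proves the claim. ∎

## D Regret Bounds

### D.1 Nested exponential weights

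**Lemma 5.** Suppose that in each phase $b$ we have $\hat y_b=Z_b+\zeta_b$, where $Z_b$ is constant on each hub, $2\eta|Z_b|\le1$ and $2N\eta|\zeta_b|\le1$. Then, for every $\pi$,
$$
\sum_b\big(\langle q_b,\hat y_b\rangle-\hat y_b(\pi)\big)\le\frac J\eta+2\eta\sum_b\langle q_b,Z_b^2+N\zeta_b^2\rangle .
$$

*Proof.* Let $\Psi(\widehat L):=-\frac1\eta\ln\sum_v\Sigma_v^{1/N}$. This is a soft minimum of soft minima, so it is concave. Moreover $\Psi(\widehat L)\le\widehat L(\pi)$ and $\Psi(0)\ge-J/\eta$. For $x\in\mathbb R^\Pi$,
$$
F(x):=\Psi(\widehat L+x)-\Psi(\widehat L)=-\frac1\eta\ln\sum_vq(v)\Big(\sum_{\pi\in v}q(\pi\mid v)e^{-N\eta x(\pi)}\Big)^{1/N}.
$$
We use $e^{-u}\le1-u+u^2$ for $u\ge-1$. Since $Z$ is constant on hubs,
$$F(2Z)=-\tfrac1\eta\ln\langle q,e^{-2\eta Z}\rangle\ge2\langle q,Z\rangle-4\eta\langle q,Z^2\rangle .$$
By Jensen's inequality for $u\mapsto u^{1/N}$,
$$F(2\zeta)\ge-\tfrac1{N\eta}\ln\langle q,e^{-2N\eta\zeta}\rangle\ge2\langle q,\zeta\rangle-4N\eta\langle q,\zeta^2\rangle .$$
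Concavity gives $F(Z+\zeta)\ge\frac12F(2Z)+\frac12F(2\zeta)$. Summing over the phases concludes the proof. ∎

### D.2 Properties of one phase

Fix a phase and condition on the past. Let $y_i(\pi)\in[0,1]$ be the loss of $\pi$ in episode $i$ divided by $H$. For $v\in V_1$, let $y_i(v):=\sum_\pi\mu(\pi\mid v)y_i(\pi)$. Let $c_i$ be the value of $y_i$ at the best orbit of the block containing $i$. A bar denotes an average over $i\in\mathbb Z_n$. Define
$$\Delta:=\langle q,\bar y\rangle-\bar c\ \ge0 .$$

**Lemma 6 (Loss).** $\mathbb E\,\bar Y\le\langle q,\bar y\rangle-\alpha\Delta+J\varepsilon+3/n+C\alpha m^{-1/3}$.

*Proof.* Consider TOUR. Since $\mathbb E\lfloor x+\xi_a\rfloor=x+(r^3-1)/2$ for every real $x$, each stay has its nominal length in expectation. Given the $\xi_a$, episode $i$ is a uniform position in the schedule.

The routes come from at most $zJ$ covers, each of cost at most $\varphi^\star$. By Lemma 2 and the definition of $\mu$,
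$$\mathbb E\,Y_i\le\langle q^{\rm tour},y_i\rangle+\frac{zJ\varphi^\star}{nH}\le\langle q^{\rm tour},y_i\rangle+J\varepsilon .$$
In PROBE, $\mathbb E\,\bar Y\le\langle q^{\rm probe},\bar y\rangle+3/n$. In TRACK, $\mathbb E\,\bar Y\le\bar c+Cm^{-1/3}$. Average the three cases, using $q^{\rm tour}+q^{\rm probe}=2q$. ∎

**Lemma 7 (Estimates).** For every $\pi$,
$$\mathbb E\,\hat y(\pi)=(1-\alpha)\big(\bar y(\pi)-\bar y(\pi^0)\big).$$
Moreover $\hat y=Z+\zeta$, where $Z$ is constant on hubs, $|Z|+|\zeta|\le C/\theta$, and
$$\mathbb E\langle q,Z^2\rangle=O(J^2z^{-3}),\qquad \mathbb E\langle q,\zeta^2\rangle\le C(z^4\Delta+z^{-4}).$$

*Proof.* **Mean.** In TOUR, each $\tau_a$ is uniform on $\mathbb Z_n$. The episodes $\tau_a-s$ used by the estimates lie in stay $a$, and the episodes $\tau_a+s$ lie in stay $a+1$. Therefore
$$\mathbb E\,\hat d_v=\bar y(v)-\bar y(\mathrm{parent}(v)),\qquad \mathbb E\,\hat d_\pi=\bar y(\pi)-\bar y(v)\quad(\pi\in v\text{ active}).$$
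By telescoping, $\hat y(\pi)$ has mean $2(\bar y(\pi)-\bar y(\pi^0))$ in TOUR when $\pi$ is active. It has the same mean in PROBE when $\pi$ is inactive. Each of these two procedures has probability $(1-\alpha)/2$.

**The common part.** Let $\psi(i):=\sum_sw(s)(c_{i+s}-c_{i-s})$. The map $c\mapsto\psi$ is a convolution on $\mathbb Z_n$ whose Fourier multiplier has modulus
$$\frac2\Lambda\Big|\sum_{r<s\le r^2}\frac{\sin(s\omega)}s\Big| .$$
It is classical that the partial sums of $\sum_s\sin(s\omega)/s$ are bounded by an absolute constant, uniformly in $\omega$. Parseval's identity thus gives $\mathbb E\,\psi(\tau_a)^2=O(z^{-2})$.

Given $U$, the variables $\tau_a$ are independent. Shifting $\xi_a$ by $2s\le2r^2$ changes its law by at most $2/r$ in total variation, so $|\mathbb E[\psi(\tau_a)\mid U]|\le2/r$. Let $\psi_v$ be the average of $\psi(\tau_a)$ over the $z$ stays used in $\hat d_v$. Conditioning on $U$ yields
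$$\mathbb E\,\psi_v^2=O(z^{-3})+4/r^2=O(z^{-3}).$$
In TOUR, define $Z:=2\sum_u\psi_u$ on each hub $v\in V_1$, with $u$ ranging as in the definition of $\hat y$. In all other cases, set $Z:=0$. The sum has at most $J$ terms, which proves the bound on $Z$.

Put $\zeta:=\hat y-Z$. The bound $|Z|+|\zeta|\le C/\theta$ follows from $\mu(\pi\mid v)\ge\theta/2$ for active $\pi$.

**The gaps.** Let $e_i$ be $y_i(\pi)-c_i$ for an active orbit $\pi$, or $y_i(v)-c_i$ for a hub $v\in V_1$. Let $e'_i$ be the average of $e$ over the block containing $i$. By the definition of $c$, we have $e'_i\in[0,1]$. The mean of $e'$ is at most $\Delta/\theta$, because $\Delta=\sum_\pi q(\pi)(\bar y(\pi)-\bar c)$ has nonnegative terms.

Let $w'$ be either $w$ or the uniform distribution on $\{1,\dots,r\}$. It is nonincreasing on its support and at most $1/r$. The sum of $e-e'$ over any interval is at most $4m$ in absolute value. Summation by parts gives
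$$\Big|\sum_sw'(s)(e-e')_{\tau_a\pm s}\Big|\le\frac{4m}r=\frac4{\sqrt r}.$$
The variable $\sum_sw'(s)e'_{\tau_a\pm s}$ lies in $[0,1]$ and has mean at most $\Delta/\theta$. Hence
$$\mathbb E\Big(\sum_sw'(s)e_{\tau_a\pm s}\Big)^2\le\frac{2\Delta}\theta+\frac{32}r. \tag{4}$$

**The remainder.** Consider an active $\pi$ in TOUR. Split each summand of $\hat d_u$, $\hat d_\pi$ and $\hat d_{\pi^0}$ into its mean given $(U,\xi)$ and a noise. The sequence $c$ cancels in $\hat d_\pi$ and $\hat d_{\pi^0}$, and contributes exactly $\psi_u$ to $\hat d_u$.

So $\zeta(\pi)$ is a linear combination, with coefficients of total absolute value at most $C$, of two kinds of terms. The first kind is bounded by (4). The second is a $w'$-weighted sum of conditionally independent centered noises bounded by $C/\theta$, whose second moment is at most $C/(\theta^2r)$. Thus
$$\mathbb E\,\zeta(\pi)^2\le C\big(\Delta/\theta+1/(\theta^2r)\big).$$
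Outside TOUR, $\zeta(\pi)=0$ for active $\pi$. Inactive orbits have $|\zeta|\le C$ and total weight at most $N\theta$. The claim follows from $\theta=z^{-4}$ and $r\ge z^{12}$. ∎

### D.3 Proof of Theorem 2

There are $K\le T/(nH)$ complete phases. Since $\eta=T^{-1/3+o(1)}$, Lemma 5 applies to the decomposition of Lemma 7. Taking expectations and using $1-\alpha\ge1/2$, every $\pi$ satisfies
$$
\mathbb E\sum_b\big(\langle q_b,\bar y_b\rangle-\bar y_b(\pi)\big)\le\frac{2J}\eta+O\Big(\frac{K\eta J^2}{z^3}\Big)+\frac{CK\eta}{z^4}+C\eta z^4\,\mathbb E\sum_b\Delta_b .
$$
Add the bound of Lemma 6 for each phase. For large $T$ we have $\alpha=\eta z^5\ge C\eta z^4$, so the terms in $\Delta_b$ have a nonpositive sum.

Multiply by $nH$, and account for the spare episodes and the last incomplete phase. The regret is at most
$$
\frac{2JnH}\eta+O\Big(\frac{\eta J^2T}{z^3}\Big)+J\varepsilon T+T\Big(\frac{C\eta}{z^4}+\frac{C\alpha}{m^{1/3}}+\frac4n\Big)+(n+1)H .
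$$
We have $nH=(1+o(1))z\varphi^\star/\varepsilon$, $\eta=\varepsilon z^3/J$ and $\varepsilon^3=\varphi^\star J/(Tz^2)$. So each of the first three terms is $O(J\varepsilon T)$, and the others are $o(\varepsilon T)$. Finally, $J\varepsilon T=J^{4/3}(\varphi^\star)^{1/3}(T/z)^{2/3}$. ∎

### D.4 Proof of Theorem 3

For the lower bound, let all losses be independent fair bits. Every agent has expected loss $T/2$. Two distinct orbits use different arcs at a positive fraction of the times. The better of the two therefore has expected loss $T/2-\Omega(\sqrt T)$.

For the upper bound, choose a common period $H\ge2D$ such that any two orbits meet in the first half of every episode. Let $\eta=T^{-1/2}$. Start with $q$ uniform, and spend one episode reaching an orbit $\pi\sim q$. Before each later episode $i$, toss a fair coin.

- **Tails.** Follow $\pi$, and add $y_i(\pi)/q(\pi)$ to coordinate $\pi$ of a vector $\hat y$, initially zero.
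- **Heads.** Draw $\pi'\sim q$ independently. Follow $\pi$ until it first meets $\pi'$, and then follow $\pi'$. Set $q^+\propto qe^{-\eta\hat y}$ and draw $\pi^+\sim q^+$, maximally coupled with $\pi'$. If $\pi^+\ne\pi'$, use the second half of the episode to reach $\pi^+$. Continue with $(q^+,\pi^+)$ and reset $\hat y$.

Condition on the coins and on the distributions used so far. By induction, the current orbit has law $q$, because $\pi'$ is independent of $q^+$ given $q$. On heads, $(\pi,\pi')$ is therefore exchangeable. The two paths obtained by splicing $\pi$ and $\pi'$ in either order have total loss $y_i(\pi)+y_i(\pi')$.

So every episode has expected normalized loss $\langle q,y_i\rangle$, up to the probability that the coupling fails. This probability is at most $\eta\,\mathbb E\langle q,\hat y\rangle$, since $q^+\ge q(1-\eta\hat y)$. Its sum over all episodes is at most $\eta T$.

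For a run of $j$ tails, $\hat y$ is nonnegative and unbiased, with $\mathbb E\langle q,\hat y^2\rangle\le Nj^2$. The squared run lengths have expected sum $O(T)$. The standard exponential weights inequality gives, for every $\pi^\star$,
$$\mathbb E\sum_{i:\ \rm tails}\big(\langle q,y_i\rangle-y_i(\pi^\star)\big)\le\frac{\ln N}\eta+O(\eta NT).$$
The distribution in force at episode $i$ is independent of coin $i$. The expected sum over all episodes is thus twice the left side, and the regret is at most $C\sqrt T$. ∎

## E The Hardest MDPs (Proof of Theorem 4)

**A hard instance.** Let $k>S/6$ be the largest power of two with $3k-1\le S$. Take a complete binary tree with $k$ leaves, directed away from the root. Give each leaf a self-loop and an arc to the start of a common path. This path returns to the root through the remaining states, of which there are at least $k$. The $k$ self-loops are disjoint orbits, and every switch takes at least $k$ steps. Hence $\kappa\ge k^2\ge S^2/36$.

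**Short closed walks.** Fix a state $u$ of an arbitrary MDP. For each arc $(x,y)$, consider the closed walks $u\to x\to y\to u$ and $u\to y\to u$ built from shortest paths. They have length at most $2S$, and their lengths differ by $\mathrm{dist}(u,x)+1-\mathrm{dist}(u,y)$. Around any cycle, these differences sum to the length of the cycle. So the lengths of the closed walks at $u$ of length at most $2S$ have gcd $\gamma$.

Any strict decrease of a gcd at least halves it. We can thus select at most $J+1$ of these walks, with lengths $\gamma a_i\le2S$ and $\gcd_i a_i=1$. By Schur's bound on Frobenius numbers, every integer at least $\max_ia_i^2$ is a nonnegative integer combination of the $a_i$. This proves $D\le4S^2+S\le5S^2$.

Now traverse the $i$-th selected walk $n_i$ times, where the $n_i$ are independent and uniform in $\{1,\dots,J\}$. The result is a closed walk at $u$ of length $\gamma\delta=O(SJ^2)$, with $\delta=\sum_in_ia_i$.

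For each prime $p$, some $a_i$ is not divisible by $p$. Hence $\mathbb P(p^e\mid\delta)\le p^{-e}+1/J$ for all $e\ge1$. For any positive integer $M\le S$, it follows that
$$
\mathbb E\ln\gcd(\delta,M)\le\sum_{p\mid M}\frac{\ln p}{p-1}+\frac{\ln M}J\le\ln J+O(1).
$$
Here the primes $p\le J$ contribute at most $\ln J+O(1)$ by Mertens' theorem, and the larger ones at most $(\ln M)/J\le1$. By Jensen's inequality,
$$\mathbb E\big[1/\gcd(\delta,M)\big]=\Omega(1/J). \tag{5}$$

**A walk that meets many orbits.** Let $\mathcal F$ be a disjoint family of $k\ge2$ orbits. Each orbit $\pi$ follows a simple cycle of length $L_\pi\le S$. For some $L\le S$, at least $k/J$ of them have $L\le L_\pi<2L$.

Start from $s_1$ at time $1$, shifted by a uniformly random multiple of $\gamma$ modulo a common period. Then perform $\lceil S/L\rceil$ legs. In each leg, go to a uniformly random state $u$ by a shortest path, draw a closed walk at $u$ as above, and repeat it $2L$ times. The total length is $O(S^2J^2)$.

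Fix $\pi$ with $L\le L_\pi<2L$. With probability at least $1-1/e$, some leg picks a state $u$ on its cycle. Consider the first such leg. Modulo $L_\pi$, there are $L_\pi/\gamma$ possible times at which to be in $u$, and $\pi$ occupies one of them. The leg visits a fraction $1/\gcd(\delta,L_\pi/\gamma)$ of these times, under a uniform shift. By (5), the walk meets $\pi$ with probability $\Omega(1/J)$.

Some realization therefore meets at least $ck/J^2$ orbits, for an absolute constant $c>0$. Extend it by $D$ steps at each end so that it starts and ends on the same orbit, and return backward along that orbit. This gives a closed walk in $\mathcal G_{\mathcal F}$ of length $O(S^2J^2)$.

If $ck/J^2\ge2$, this walk has at least $ck/J^2$ switches, so $k\rho(\mathcal F)=O(S^2J^4)$. Otherwise, $k\rho(\mathcal F)\le2kD=O(S^2J^2)$. Hence $\kappa=O(S^2J^4)$, and Lemma 1 gives $\varphi^\star=O(S^2J^6)$. ∎
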